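# BEYOND INPUT PERTURBATION: OPTIMAL STRETCH–ERROR TRADE-OFFS FOR PRIVATE METRIC RELEASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under ρ-distance differential privacy (DP), Gaussian input perturbation releases an $n$-point metric with additive error $\tilde O(\rho\sqrt{n\log(1/\delta)}/\varepsilon)$, and a purely additive guarantee cannot be much better. We study how far this error falls when distances may also be stretched by a constant factor. With stretch 3, a polynomial-time algorithm achieves error $\tilde O(\rho\, n^{1/4}\sqrt{\log(1/\delta)}/\varepsilon)$. Both parameters are optimal: every stretch below 3 still forces the $\sqrt n$ rate, and every stretch below 5 forces the $n^{1/4}$ rate. For pure DP, we determine the optimal error at every constant stretch up to logarithmic factors. At stretch $s\in[2k-1,2k+1)$, it equals $\rho/\varepsilon$ times the largest average degree of an $n$-vertex graph of girth greater than $2k$. In particular, it is $\tilde O(\rho\, n^{1/k}/\varepsilon)$. This characterization does not assume the Erdős girth conjecture. The bound $\tilde O(\rho\, n^{1/k}/\varepsilon)$ is also attainable in polynomial time with stretch $4k-1$.

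## 1 INTRODUCTION

Many datasets come as a table of distances with no coordinates. A private version of the table can be published once and then used for spanning trees, clustering, or nearest-neighbor queries at no further privacy cost. The accuracy of this single release therefore governs many tasks.

Epasto et al. (2023) introduced distance-based privacy, which hides a bounded movement of any one point, and Zou et al. (2026) applied it to Euclidean spanning trees. Anonymous (2026) carried the model over to general distance matrices. Their main theorem shows that Gaussian input perturbation has maximum error $\tilde O(\rho\sqrt{n\log(1/\delta)}/\varepsilon)$, and that error $\Omega(\rho\sqrt n/\varepsilon)$ is unavoidable. Appendix B discusses further related work and the origins of our tools.

Such a release says little about distances below $\rho\sqrt n/\varepsilon$, although short distances often matter most. Moreover, many algorithms that consume a metric already lose a constant factor. This raises the question of how much additive error a constant multiplicative error can remove.

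**Privacy model.** We use the model of Anonymous (2026). Let $\mathcal M_n$ be the set of pseudometric matrices on $[n]$.

**Definition 1.1** (Distance-based differential privacy)**.** Matrices $D,D'\in\mathcal M_n$ are *ρ-neighbors* if they agree outside one row and the corresponding column, and $\|D-D'\|_\infty\le\rho$. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$ for all ρ-neighbors and all events $S$. Privacy is *pure* if $\delta=0$.

**Definition 1.2** (Accuracy)**.** A matrix $\hat D$ is an *$(s,\alpha)$-approximation* of $D$ if
$$D_{xy}\le \hat D_{xy}\le sD_{xy}+\alpha\qquad\text{for all }x\ne y.$$
We call $s$ the *stretch* and $\alpha$ the *additive error*.

A release with entrywise error $\alpha$ becomes a $(1,2\alpha)$-approximation after a shift. The theorem of Anonymous (2026) is thus the case $s=1$.

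**Our contributions.** To treat pure and approximate privacy together, define
$$\Phi(x)=\min\left\{x,\sqrt{x\ln(1/\delta)}\right\},$$
with $\Phi(x)=x$ when $\delta=0$. Our first result reduces the exponent of $n$ from $1/2$ to $1/4$, at the smallest stretch for which any reduction is possible.

**Result 1** (Informal of Theorems 1 and 2)**.** A polynomial-time $(\varepsilon,\delta)$-DP algorithm releases a pseudometric with stretch 3 and additive error
$$\tilde O\big(\rho\,\Phi(\sqrt n)/\varepsilon\big)\le\tilde O\big(\rho\,n^{1/4}\sqrt{\log(1/\delta)}/\varepsilon\big).$$
For $\delta\le\varepsilon^2/n$, every fixed stretch below 5 requires error $\Omega(\rho\,\Phi(\sqrt n)/\varepsilon)$, and every fixed stretch below 3 requires error $\Omega(\rho\,\Phi(n)/\varepsilon)$.

Our second result gives the whole trade-off under pure privacy. Let $\mathrm{ex}_k(n)$ be the maximum number of edges in an $n$-vertex graph with no cycle of length at most $2k$.

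**Result 2** (Informal of Theorems 3 and 4)**.** Fix any real $s\ge1$ and let $k=\lfloor (s+1)/2\rfloor$. The optimal additive error of ε-DP metric release with stretch $s$ is
$$\tilde\Theta\left(\frac{\rho}{\varepsilon}\cdot\frac{\mathrm{ex}_k(n)}{n}\right).$$

One always has $\mathrm{ex}_k(n)/n=O(n^{1/k})$. This is known to be tight for $k=1,2,3,5$ (see Wenger, 1991), and the girth conjecture of Erdős (1964) asserts that it is tight for all $k$. Result 2 holds whether or not the conjecture is true.

| Stretch | Privacy | Additive error | Lower bound | Running time |
|---|---|---|---|---|
| $1$ (Anonymous, 2026) | $\delta>0$ | $\tilde O(\sqrt{n\log(1/\delta)})$ | $\Omega(\sqrt n)$ | Polynomial |
| $1\le s<3$ | $\delta\ge0$ | $\tilde O(\Phi(n))$, by input perturbation | $\Omega(\Phi(n))$ | Polynomial |
| $3\le s<5$ | $\delta\ge0$ | $\tilde O(\Phi(\sqrt n))$ | $\Omega(\Phi(\sqrt n))$ | Polynomial |
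| $2k-1\le s<2k+1$ | $\delta=0$ | $\tilde O(\mathrm{ex}_k(n)/n)$ | $\Omega(\mathrm{ex}_k(n)/n)$ | Exponential |
| $4k-1$ | $\delta\ge0$ | $\tilde O(\Phi(n^{1/k}))$ | — | Polynomial |

Table 1: Errors in units of $\rho/\varepsilon$, for fixed stretch. Our lower bounds assume $\delta\le\varepsilon^2/n$.

**Application to downstream tasks.** All our algorithms output pseudometrics, so standard metric algorithms can be run on them. For example, we obtain a 3-approximate minimum spanning tree with additive error $\tilde O(\rho n^{5/4}\sqrt{\log(1/\delta)}/\varepsilon)$. Purely additive guarantees require error $\Omega(\rho n^{3/2}/\varepsilon)$ (Anonymous, 2026).

## 2 PRELIMINARIES

Throughout, $n\ge2$, $0<\varepsilon\le1$, $0\le\delta\le1/2$ and $0<\beta\le1/2$. All algorithms and proofs are written for $\rho=1$, and the general case follows by scaling. We use the Laplace mechanism, basic composition, post-processing, and the following form of group privacy (Dwork & Roth, 2014).

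**Proposition 2.1** (Group privacy)**.** *If $\mathcal A$ is $(\varepsilon,\delta)$-DP and $D,D'$ are joined by at most $h$ neighboring steps within $\mathcal M_n$, then every event $S$ satisfies*
$$\Pr[\mathcal A(D)\in S]\le e^{h\varepsilon}\big(\Pr[\mathcal A(D')\in S]+\delta/\varepsilon\big).$$

**Proposition 2.2** (Graphs of high girth)**.** *For all $k\ge1$, we have $n-1\le\mathrm{ex}_k(n)\le2n^{1+1/k}$ and $\mathrm{ex}_k(2n)\le6\,\mathrm{ex}_k(n)$.*

The first two inequalities follow from trees and from the Moore bound (see Althöfer et al., 1993). For the third, a random set of $n$ out of $2n$ vertices retains each edge with probability at least $1/6$.

Once the stretch is at least 3, long distances are easy to release. Put
$$\alpha_0=\frac n\varepsilon\left\lceil\ln\frac{n^2}{\beta}\right\rceil,\qquad R=3\alpha_0,$$
and call a pseudometric *bounded* if its diameter is at most $R$.

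**Lemma 2.3** (Reduction to bounded inputs)**.** *Let $s\ge3$. Suppose an $(\varepsilon,\delta)$-DP algorithm on bounded inputs returns a nonnegative symmetric matrix that is an $(s,\alpha)$-approximation with probability at least $1-2\beta$. Then a $(2\varepsilon,\delta)$-DP algorithm on $\mathcal M_n$ returns a pseudometric that is an $(s,\alpha)$-approximation with probability at least $1-3\beta$. The additional time is $O(n^3)$.*

*Proof.* Entrywise truncation at $R$ preserves pseudometrics and the neighboring relation. Run the given algorithm on $\min\{D,R\}$ to obtain $P$. Also add independent $\mathrm{Lap}(n/\varepsilon)$ noise to each distance of $D$ to obtain $Y$. This is ε-DP, and $\|Y-D\|_\infty\le\alpha_0$ with probability at least $1-\beta$.

Set $Q_{xy}=Y_{xy}+\alpha_0$ if $Y_{xy}\ge2\alpha_0$, and $Q_{xy}=P_{xy}$ otherwise. Suppose both releases are accurate. In the first case $D_{xy}\ge\alpha_0$, so $D_{xy}\le Q_{xy}\le3D_{xy}$. In the second case $D_{xy}\le R$, so this entry was not truncated. Hence $Q$ is an $(s,\alpha)$-approximation.

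Return the shortest-path closure of $Q$. It is at most $Q$, and it is at least $D$ because $D$ satisfies the triangle inequality. □

Replacing $\varepsilon$ by $\varepsilon/2$ and $\beta$ by $\beta/3$ affects only constants in our bounds. We therefore describe all algorithms for bounded inputs.

## 3 PRIVATE METRIC RELEASE WITH STRETCH THREE

Input perturbation pays for $n-1$ distances at every point. We will pay for only about $\sqrt n$ of them and infer the rest from the triangle inequality. We then show that the resulting error is optimal.

### 3.1 UPPER BOUND

The distances to be released depend on the input, so they must be selected privately. We use a form of the sparse vector technique in which a point pays only for the positive answers that involve it.

Fix an integer capacity $\Delta\ge1$ and let $b=24\Phi(\Delta)/\varepsilon$. At the start, draw independent offsets $\tau_x\sim\mathrm{Lap}(2/\varepsilon)$ for $x\in[n]$ and keep them secret. A *test* $(x,y,r)$ draws a fresh $\nu\sim\mathrm{Lap}(b)$ and answers *yes* exactly when
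$$D_{xy}+\tau_x+\tau_y+\nu\le r.$$

**Lemma 3.1** (Private tests)**.** *Suppose an algorithm accesses $D$ only through a bounded number of adaptively chosen tests. Suppose also that, for every possible sequence of answers, each point belongs to at most $\Delta$ tests answered yes. Then the algorithm is $(\varepsilon,\delta)$-DP.*

The proof is in Appendix A. Our algorithms make at most $T=n^3(\varepsilon R+3)$ tests. Set
$$\eta=3b\ln\frac{T+n}{\beta}=O\left(\frac{\Phi(\Delta)}{\varepsilon}\log\frac n\beta\right).$$
Since $b\ge2/\varepsilon$, a union bound shows that, with probability at least $1-\beta$, every test has $|\tau_x+\tau_y+\nu|\le\eta$. Call this event $\mathcal E$.

A *scan* takes a set of candidate pairs and a rule that declares pairs *blocked* according to the pairs already accepted in that scan. It runs through the thresholds $r=0,\eta,2\eta,\dots,(\lceil R/\eta\rceil+1)\eta$. At each threshold it visits the candidates in a fixed order and tests each one that is neither accepted nor blocked. A pair that receives a yes is *accepted* with weight $w_{xy}=r+\eta$.

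There are at most $\varepsilon R+3$ thresholds. Each pair will be a candidate in at most $n+1$ scans, which justifies the value of $T$.

**Lemma 3.2** (Scans)**.** *On $\mathcal E$, every accepted pair has $w_{xy}\ge D_{xy}$. Moreover, every candidate $\{x,y\}$ is either accepted with weight at most $D_{xy}+3\eta$, or is found blocked at a moment when all weights assigned in the scan are at most $D_{xy}+3\eta$.*

*Proof.* A yes at threshold $r$ implies $D_{xy}\le r+\eta$. For the second claim, consider the first threshold $r\ge D_{xy}+\eta$. All weights assigned up to the end of this round are at most $r+\eta\le D_{xy}+3\eta$. If the pair is tested in this round, the answer is yes. □

**Algorithm 1.** Metric release with stretch 3

**Input:** a bounded $D\in\mathcal M_n$. Let $m=\lceil\sqrt{n\ln(n^2/\beta)}\rceil$ and $\Delta=3m$.

1. Scan all pairs. A pair is blocked if one of its endpoints already belongs to $m$ accepted pairs.
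2. Draw independent uniform permutations $\pi_1,\dots,\pi_m$ of $[n]$. Scan the pairs $\{y,\pi_j(y)\}$ with $\pi_j(y)\ne y$, blocking none.
3. Return the shortest-path distances in the weighted graph of all accepted pairs, truncated at $R$.

**Theorem 1.** *There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that, for every $D\in\mathcal M_n$ and with probability at least $1-\beta$, outputs a pseudometric $(3,\alpha)$-approximation of $D$ with*
$$\alpha=O\left(\frac\rho\varepsilon\,\min\left\{\sqrt n,\ n^{1/4}\sqrt{\log(1/\delta)}\right\}\log^{3/2}\frac n\beta\right).$$

*Proof.* By Lemma 2.3, it suffices to analyze Algorithm 1. A point receives at most $m$ positive answers in the first scan and at most $2m$ in the second. Privacy follows from Lemma 3.1.

Let $S_x$ be the set of partners of $x$ accepted in the first scan. The permutations are independent of these sets. If $|S_x|=m$, then for any $y$, the probability that no $\pi_j(y)$ lies in $S_x$ is $(1-m/n)^m\le\beta/n^2$. Thus, with probability at least $1-2\beta$, the event $\mathcal E$ holds and some $\pi_j(y)$ lies in $S_x$ for all such $x$ and all $y$. Assume this from now on.

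Every weight is at least the corresponding true distance, so the output is at least $D$. For the upper bound, fix $x\ne y$. If the first scan accepts $\{x,y\}$ with weight at most $D_{xy}+3\eta$, we are done.

Otherwise, by Lemma 3.2, one endpoint, say $x$, has $|S_x|=m$, $y\notin S_x$, and $w_{xz}\le D_{xy}+3\eta$ for all $z\in S_x$. Choose $z=\pi_j(y)\in S_x$. The second scan accepts $\{z,y\}$ with
$$w_{zy}\le D_{zy}+3\eta\le w_{xz}+D_{xy}+3\eta\le2D_{xy}+6\eta.$$
The path $x,z,y$ therefore has weight at most $3D_{xy}+9\eta$. Finally, $\Phi(cx)\le c\,\Phi(x)$ for $c\ge1$, so $\eta=O(\Phi(\sqrt n)\log^{3/2}(n/\beta)/\varepsilon)$. □

### 3.2 LOWER BOUND

The lower bound of Anonymous (2026) hides a database in the position of one point. Such an instance is easy at stretch 3: if the other distances are known, one point can be described by its nearest neighbor and the distance to it. Our instance instead moves all points, and hides one value on each edge of the incidence graph of a projective plane.

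**Theorem 2.** *Fix $k\in\{1,2\}$ and $1\le s<2k+1$. Let $n$ be sufficiently large and $0\le\delta\le\varepsilon^2/n$. If an $(\varepsilon,\delta)$-DP algorithm outputs an $(s,\alpha)$-approximation with probability at least $2/3$ on every $D\in\mathcal M_n$, then*
$$\alpha=\Omega_s\left(\frac\rho\varepsilon\,\Phi(n^{1/k})\right).$$

The proof appears in Appendix C. The case $k=1$ shows that the stretch in Theorem 1 cannot be lowered. The case $k=2$ shows that its additive error is tight up to a factor $O(\log^{3/2}n)$ for constant $\beta$.

## 4 PURE-DP METRIC RELEASE WITH ANY STRETCH

Every metric has a $(2k-1)$-spanner with at most $\mathrm{ex}_k(n)$ edges. It can therefore be described approximately with $\tilde O(\mathrm{ex}_k(n)/n)$ bits per point *on average*. The difficulty is that a single point may be involved in a large part of the description.

We handle this by describing a metric on $2n$ labels, of which $n$ are *spare*. If a description fits point $i$ poorly, we transfer everything it says about $i$ to an unused spare label. The transfer has a fixed price, however often $i$ was mentioned. This turns the average bound into a bound for every point.

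### 4.1 UPPER BOUND

Fix $k\ge2$, and let $s=2k-1$ and $u=1/\varepsilon$. Labels in $[n]$ are *real*, and labels in $[2n]\setminus[n]$ are *spare*.

**Sketches.** Let $\mathcal H$ be the set of shortest-path matrices of connected graphs on $[2n]$ with girth greater than $2k$ and edge lengths in $\{u,2u,\dots,R+u\}$. This set is invariant under permutations of the labels. It has size at most $2^L$, where
$$L=\left\lceil\mathrm{ex}_k(2n)\log_2\big(2n^2(\varepsilon R+1)\big)\right\rceil\ge n.$$
Every bounded pseudometric $M$ on $[2n]$ has a *sketch* $H\in\mathcal H$ satisfying
$$M_e\le H_e\le s(M_e+u)\qquad\text{for every pair }e.\tag{1}$$
To construct it, give $e$ the length $u(\lfloor M_e/u\rfloor+1)$ and process the pairs by increasing length. Keep a pair unless its endpoints are already joined by a path of at most $2k-1$ kept pairs. This is the greedy spanner argument of Althöfer et al. (1993).

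**Correction sequences.** We describe a metric by a run of the halving algorithm (Littlestone, 1988) on $\mathcal H$. A *correction* is a pair $e$ of labels together with a direction, up or down. For a sequence $\sigma$ of corrections, define $\mathcal H_\sigma\subseteq\mathcal H$ and a prediction $P^\sigma$ recursively:

- $\mathcal H_\emptyset=\mathcal H$, and $P^\sigma$ is the entrywise lower median of $\mathcal H_\sigma$.
- Appending $(e,\text{up})$ keeps the matrices with $H_e>P_e^\sigma$.
- Appending $(e,\text{down})$ keeps the matrices with $H_e<P^\sigma_e$.

We consider only sequences with $\mathcal H_\sigma\neq\emptyset$. Each correction discards at least half of the remaining matrices, so $|\sigma|\le L$. There are at most $(4n^2)^L$ sequences.

A sequence is *truthful* for $M$ if each of its upward corrections has $P_e<M_e$ and each of its downward corrections has $P_e>s(M_e+u)$. Here $P$ is the prediction just before that correction. By (1), a truthful correction never discards a sketch of $M$. Hence, if $\sigma$ is truthful for a bounded $M$ and $P^\sigma_e\notin[M_e,s(M_e+u)]$, then appending the appropriate correction at $e$ gives another truthful sequence.

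For a slack vector $t\in\mathbb Z_{\ge0}^n$, let $\mathcal F_D(t)$ be the set of sequences that are truthful for some bounded pseudometric $M$ on $[2n]$ with
$$|M_{xy}-D_{xy}|\le t_x+t_y\qquad\text{for all }x,y\in[n].\tag{2}$$
We call $M$ a *witness*. Let $g(\sigma)$ be the number of distinct spare labels occurring in $\sigma$.

**Algorithm 2.** Pure-DP metric release with stretch $2k-1$

**Input:** a bounded $D\in\mathcal M_n$. Let $\lambda=\ln(4n^2/\beta)$, $\kappa=2\lambda L/n$, and $A=\lceil2(\kappa+\lambda)/\varepsilon\rceil$.

1. Give each sequence the weight $\omega(\sigma)=\exp(\lambda|\sigma|-\kappa g(\sigma))$.
2. Sample $(\sigma,t)$ with probability proportional to
$$\omega(\sigma)\,\exp\Big(-\frac\varepsilon2\sum_{x=1}^n t_x\Big)\,\mathbf 1\{\sigma\in\mathcal F_D(t)\}.$$
3. Return $P^\sigma_{xy}+2A$ for all distinct $x,y\in[n]$.

The weight favors *long* sequences. A typical sample should thus admit no further correction, which will make it accurate.

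**Theorem 3.** *For every integer $k\ge1$, there is an ε-DP algorithm that, for every $D\in\mathcal M_n$ and with probability at least $1-\beta$, outputs a pseudometric $(2k-1,\alpha)$-approximation of $D$ with*
$$\alpha=O\left(\frac{k\rho}{\varepsilon}\cdot\frac{\mathrm{ex}_k(n)}n\log^2\frac n\beta\right)\le O\left(\frac{k\rho}{\varepsilon}\,n^{1/k}\log^2\frac n\beta\right).$$

The main step is to bound how much weight one slack coordinate can add. Let $W(t)=\sum_{\sigma\in\mathcal F_D(t)}\omega(\sigma)$. This function is bounded and is nondecreasing in each coordinate. Also $W(t)\ge1$, because the empty sequence has a witness obtained by extending $D$ with copies of one point. In particular, the distribution in step 2 is well defined.

**Lemma 4.1** (Exchange with a spare label)**.** *Let $t^{(i)}$ be $t$ with its $i$-th coordinate set to zero. Then $W(t)\le(1+ne^\kappa)\,W(t^{(i)})$.*

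*Proof.* Sequences that use all $n$ spare labels have total weight at most
$$(4n^2)^Le^{\lambda L-\kappa n}\le1\le W(t^{(i)}).$$

Take any other $\sigma\in\mathcal F_D(t)$, with witness $M$, and let $j$ be its first unused spare label. Exchange the labels $i$ and $j$ to obtain $\sigma'$ and $M'$. Since $\mathcal H$ is invariant under permutations, $\sigma'$ is truthful for $M'$. The label $i$ does not occur in $\sigma'$, so we may redefine row and column $i$ of $M'$ without affecting truthfulness. For $z\in[2n]\setminus\{i\}$, set the distance from $i$ to $z$ to be
$$f(z)=\min\Big\{R,\ \min_{y\in[n]\setminus\{i\}}\big(D_{iy}+t_y+M'_{yz}\big)\Big\}.$$

We first check that the result is a pseudometric. As a minimum of 1-Lipschitz functions, $f$ satisfies $|f(z)-f(z')|\le M'_{zz'}$. The inequality $f(z)+f(z')\ge M'_{zz'}$ is immediate if either value is $R$. Otherwise, let $y,y'$ attain the two inner minima. The matrices $M'$ and $M$ agree on $[n]\setminus\{i\}$, so (2) gives
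$$f(z)+f(z')\ge M'_{zy}+(D_{yy'}+t_y+t_{y'})+M'_{y'z'}\ge M'_{zy}+M'_{yy'}+M'_{y'z'}\ge M'_{zz'}.$$

Next we check (2) for $t^{(i)}$. Only pairs $\{i,x\}$ with $x\in[n]\setminus\{i\}$ need attention. Choosing $y=x$ gives $f(x)\le D_{ix}+t_x$. Conversely, $R\ge D_{ix}$, and every $y\in[n]\setminus\{i\}$ satisfies
$$D_{iy}+t_y+M'_{yx}\ge D_{iy}+D_{yx}-t_x\ge D_{ix}-t_x.$$
Thus $|f(x)-D_{ix}|\le t_x$, and $\sigma'\in\mathcal F_D(t^{(i)})$.

Finally, $|\sigma'|=|\sigma|$ and $g(\sigma')\le g(\sigma)+1$, so $\omega(\sigma)\le e^\kappa\omega(\sigma')$. The pair $(\sigma',j)$ determines $\sigma$, so each $\sigma'$ has at most $n$ preimages. Summing over $\sigma$ proves the lemma. □

*Proof of Theorem 3.* For $k=1$, take the matrix $Y$ from the proof of Lemma 2.3 and return the shortest-path closure of $\max\{0,Y+\alpha_0\}$. For $k\ge2$, it suffices to analyze Algorithm 2.

*Privacy.* If $D$ and $D'$ are neighbors differing at point $i$, then $\mathcal F_D(t)\subseteq\mathcal F_{D'}(t+\mathbf e_i)$, and the same holds with $D$ and $D'$ exchanged. After summing over $t$, the unnormalized probability of each $\sigma$ changes by a factor of at most $e^{\varepsilon/2}$. So does the normalizing constant. Hence $\sigma$ is ε-DP, and the output is a function of $\sigma$.

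*All slacks are small.* Condition on the coordinates of $t$ other than $i$. The law of $t_i$ is then proportional to $e^{-\varepsilon t_i/2}W(t)$. By monotonicity and Lemma 4.1,
$$\Pr[t_i\ge A]\le(1+ne^\kappa)e^{-\varepsilon A/2}\le2ne^{-\lambda}=\frac\beta{2n}.$$
Thus all slacks are below $A$ with probability at least $1-\beta/2$.

*No correction remains.* Condition on $t$. Call $\sigma\in\mathcal F_D(t)$ *extendable* if appending some correction on two real labels gives a member of $\mathcal F_D(t)$. Choose one such extension for each extendable sequence. This map is injective, and it multiplies the weight by $e^\lambda$. Therefore the sample is extendable with probability at most $e^{-\lambda}\le\beta/2$.

Suppose that neither failure occurs, and let $M$ be a witness for $\sigma$. Since $\sigma$ is not extendable, $M_{xy}\le P^\sigma_{xy}\le s(M_{xy}+u)$ for every real pair. By (2),
$$D_{xy}\le P^\sigma_{xy}+2A\le sD_{xy}+(2s+2)A+su.$$
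Proposition 2.2 gives $A=O\big(\mathrm{ex}_k(n)\log^2(n/\beta)/(n\varepsilon)\big)$, and $u\le A$. □

### 4.2 LOWER BOUND

We combine the subgraph-counting argument for embeddings and distance oracles (Matoušek, 1996; Thorup & Zwick, 2005) with a packing argument (Hardt & Talwar, 2010). The additional observation is that all the hard metrics can be connected by short chains of single-point moves.

**Theorem 4.** *Let $k\ge1$ be an integer and $1\le s<2k+1$. If an ε-DP algorithm outputs an $(s,\alpha)$-approximation with probability at least $2/3$ on every $D\in\mathcal M_n$, then*
$$\alpha\ge\rho\cdot\frac{2k+1-s}{4k+2}\left(\frac{\mathrm{ex}_k(n)-2}{6\varepsilon n}-1\right).$$

*Proof.* Accuracy is preserved when $\alpha$ increases, so it suffices to treat $\alpha>0$. A maximum cut of an extremal graph gives a bipartite graph $G$ on $[n]$ with $m\ge\mathrm{ex}_k(n)/2$ edges and girth at least $2k+2$. Let $B=2\alpha/(2k+1-s)$ and $C=(2k+1)B$. For $F\subseteq E(G)$, define
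$$D^F=\min\{B\cdot d_F,\ C\},$$
where $d_F$ is the hop distance in $([n],F)$.

An edge of $G$ has distance $B$ if it belongs to $F$, and distance $C$ otherwise. Since $sB+\alpha<C$, the sets of accurate outputs for the $2^m$ inputs $D^F$ are disjoint.

Let $D^\circ$ have all off-diagonal entries equal to $2C$. We move from $D^F$ to $D^\circ$ in two phases.

1. For each point in turn, increase all its distances by $C$, in $\lceil C\rceil$ equal steps. Each step preserves the triangle inequality. Afterwards, all off-diagonal entries lie in $[2C,3C]$.
2. For each point in turn, lower all its distances to $2C$, in $\lceil C\rceil$ steps. Every symmetric matrix with zero diagonal and all other entries in $[2C,3C]$ is a metric.

By group privacy, each of the $2^m$ disjoint output sets has probability at least $\frac23e^{-2\varepsilon n\lceil C\rceil}$ on input $D^\circ$. Hence $(m-1)\ln2\le2\varepsilon n(C+1)$. Substituting for $m$ and $C$, and using $(\ln 2)/4\ge1/6$, proves the claim. □

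For fixed $k$, the standard random construction gives $\mathrm{ex}_k(n)/n\to\infty$. Theorems 3 and 4 therefore match up to a factor $O_s(\log^2n)$, which proves Result 2.

## 5 EFFICIENT RELEASE AND DOWNSTREAM TASKS

Algorithm 2 is not efficient. Scans achieve error $\tilde O(\rho n^{1/k}/\varepsilon)$ in polynomial time with about twice the stretch, and they give a smaller error under approximate privacy.

**Algorithm 3.** Metric release with stretch $4k-1$

**Input:** a bounded $D\in\mathcal M_n$. Let $m=\lceil8n^{1/k}\rceil$, $J=1+\lfloor\log_2n\rfloor$, $\Delta=J(m+1)$, and $U_1=[n]$.

1. For $j=1,2,\dots$, while $U_j\neq\emptyset$, scan the pairs inside $U_j$. Block a pair if, in the graph accepted during this scan, an endpoint has degree $m$ or the endpoints are joined by a path of at most $2k-1$ edges. Let $U_{j+1}$ be the set of points that reach degree $m$, and let $V_j=U_j\setminus U_{j+1}$.
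2. For each $i<j$, scan the pairs between $V_i$ and $V_j$. Block a pair if an endpoint belongs to a pair accepted during this scan.
3. Return the shortest-path distances in the weighted graph of all accepted pairs, truncated at $R$.

**Theorem 5.** *For every integer $k\ge1$, there is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that, for every $D\in\mathcal M_n$ and with probability at least $1-\beta$, outputs a pseudometric $(4k-1,\alpha)$-approximation of $D$ with*
$$\alpha=O\left(\frac{k\rho}\varepsilon\,\Phi(n^{1/k})\log^2\frac n\beta\right).$$

*Proof.* Whatever the answers, the graph accepted inside $U_j$ has girth greater than $2k$. Its degrees sum to at most $4|U_j|n^{1/k}$, so $|U_{j+1}|\le|U_j|/2$. There are thus at most $J$ layers $V_j$, and they partition $[n]$. Each point receives at most $Jm$ positive answers in step 1 and at most $J$ in step 2. Lemma 3.1 gives privacy.

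Assume $\mathcal E$, so that the output is at least $D$. If $x,y\in V_j$, neither point reaches degree $m$ in the scan of $U_j$. By Lemma 3.2, they are joined by a path of weight at most $(2k-1)(D_{xy}+3\eta)$.

Now let $x$ and $y$ lie in different layers. Either their pair is accepted with weight at most $D_{xy}+3\eta$, or one endpoint, say $x$, is matched to another point $z$ in the layer of $y$ with $w_{xz}\le D_{xy}+3\eta$. In the latter case $D_{zy}\le2D_{xy}+3\eta$. Applying the preceding paragraph to $z,y$ gives a path from $x$ to $y$ of weight at most
$$(D_{xy}+3\eta)+(2k-1)(2D_{xy}+6\eta)=(4k-1)(D_{xy}+3\eta).$$
Since $\Delta=O(n^{1/k}\log n)$, Lemma 2.3 completes the proof. □

**Downstream tasks.** Let $\hat D$ be an $(s,\alpha)$-approximation of $D$. Consider a minimization problem in which the cost of each solution is a sum of at most $n$ distances, such as minimum spanning tree or median clustering. A $c$-approximate solution $S$ for $\hat D$ satisfies
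$$\mathrm{cost}_D(S)\le\mathrm{cost}_{\hat D}(S)\le c\,\mathrm{OPT}(\hat D)\le cs\,\mathrm{OPT}(D)+cn\alpha.$$
With Theorem 1, this gives the spanning tree guarantee stated in Section 1. With Theorem 5 and fixed $k$, one pure-DP release yields constant-factor solutions to both problems with additive error $\tilde O(\rho n^{1+1/k}/\varepsilon)$, simultaneously for every number of clusters.

## 6 CONCLUSION

The $\sqrt n$ error of private metric release persists for every stretch below 3. At stretch 3 it drops to $n^{1/4}$, and it stays there for every stretch below 5. Under pure privacy, the density of high-girth graphs determines the error at every constant stretch. Two questions are not settled here: the exact exponents under approximate privacy for stretch at least 5, and whether Theorem 3 can be attained in polynomial time for $k\ge3$.

## A TECHNICAL PRELIMINARIES

*Proof of Lemma 3.1.* Let $D,D'$ be neighbors differing at point $i$. Fix the offsets $\tau$ and the algorithm's own coins. We compare the run on $(D,\tau)$ with the run on $(D',\tau+\mathbf e_i)$. Write
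$$\ell=\min\{\Delta,\ln(1/\delta)\},\qquad\gamma=\frac2b=\frac{\varepsilon}{12\sqrt{\Delta\ell}}.$$

Given the same history, a test not involving $i$ has the same law in both runs. In a test involving $i$, the quantity $D_{xy}+\tau_x+\tau_y$ is larger in the second run by an amount in $[0,2]$. Let $p$ and $p'$ be the probabilities of yes in the two runs. The Laplace noise ensures that
$$1\le\frac p{p'}\le e^\gamma,\qquad1\le\frac{1-p'}{1-p}\le e^\gamma.$$
Let $X$ be the log-likelihood ratio of the answer, first run to second. Then $X\in[0,\gamma]$ on yes and $X\in[-\gamma,0]$ on no. The total privacy loss $\mathcal L$ is the sum of these variables over the tests involving $i$.

If $\ell=\Delta$, then $\mathcal L\le\Delta\gamma\le\varepsilon/2$ always.

Otherwise $\ell=\ln(1/\delta)<\Delta$. Set $\theta=4\ell/\varepsilon\ge1$ and $c=8\theta^2\gamma^2=8\ell/(9\Delta)<1$. Expectations below are taken in the first run, conditionally on the history. We have
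$$\mathbb E[X^2]\le p\gamma^2+\gamma(1-p)\ln\frac{1-p'}{1-p}\le p\gamma^2+\gamma(p-p')\le2p\gamma^2.$$
We use $e^z\le1+z+z^2$ for $|z|\le1$ twice. First, $\mathbb E[e^{-X}]=1$ gives $\mathbb E[X]\le\mathbb E[X^2]$. Second, since $\theta\gamma\le1$,
$$\mathbb E[e^{\theta X}]\le1+(\theta+\theta^2)\,\mathbb E[X^2]\le1+cp/2.$$
Because $X\ge0$ on yes and $1-e^{-c}\ge c/2$, it follows that
$$\mathbb E\big[e^{\theta X-c\mathbf 1\{\text{yes}\}}\big]\le1+cp/2-p(1-e^{-c})\le1.$$

Apply this inequality successively to the tests involving $i$. At most $\Delta$ of them are answered yes, so the whole run satisfies $\mathbb E[e^{\theta\mathcal L}]\le e^{c\Delta}\le e^\ell$. Markov's inequality gives $\Pr[\mathcal L>\varepsilon/2]\le e^{\ell-2\ell}=\delta$.

In both cases, every output event $S$ satisfies
$$\Pr_{D,\tau}[S]\le e^{\varepsilon/2}\Pr_{D',\tau+\mathbf e_i}[S]+\delta.$$
Shifting $\tau_i$ by one changes its density by a factor of at most $e^{\varepsilon/2}$. Averaging over $\tau$ and the coins proves the lemma. □

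## B RELATED WORK

**Private release of distances.** The closest work is Anonymous (2026), which treats stretch 1 in the same model. Methods that avoid a union bound over queries (Dagan & Kur, 2020; Ghazi et al., 2020) address logarithmic factors in such guarantees, but do not affect the exponent of $n$.

Multiplicative error has been studied under the edge-weight privacy of Sealfon (2016). In particular, Ghazi et al. (2022) give a private version of the Thorup–Zwick oracle. Neighboring inputs in that model are close in $\ell_1$ norm. Here one move can change the matrix by $(n-1)\rho$ in that norm, so a direct transfer loses a factor of order $n$.

**Sources of the techniques.** Combining nearest neighbors with a random hitting set is the classical route to stretch 3 (Thorup & Zwick, 2005). Algorithm 1 gives each point its own hitting set, so that no point carries too many released distances. Greedy degree capping is a standard tool in node privacy (Day et al., 2016; see also Aden-Ali et al., 2026).

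Lemma 3.1 adapts known refinements of the sparse vector technique. These include charging individuals for positive answers (Kaplan et al., 2021; Cohen & Lyu, 2023) and using one noisy threshold per vertex (Dhulipala et al., 2023).

Algorithm 2 is a variant of the exponential mechanism (McSherry & Talwar, 2007). Its predictions follow the median mechanism (Roth & Roughgarden, 2010), and its slack penalty resembles inverse sensitivity (Asi & Duchi, 2020). To these we add the reward for long sequences and the exchange with spare labels.

Lemma C.2 is a correlation bound of the kind used in fingerprinting arguments (Bun et al., 2014). Using group privacy to gain the factor $\sqrt{\log(1/\delta)}$ is due to Steinke & Ullman (2016).

## C PROOF OF THE METRIC RELEASE LOWER BOUND

**High-level overview.** We give each edge of a $d$-regular bipartite graph a hidden length. An accurate algorithm must distinguish the shortest possible length from the longest. For $k=2$, changing the lengths at one vertex also changes distances between its neighbors, so it is not a single-point move.

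We therefore keep two copies of each length, one for each endpoint, and raise them alternately in small steps. Each step changes only the row of one endpoint. Privacy limits the total correlation of the output with the $d$ steps available at a vertex. Summing over vertices shows that many steps are needed between the shortest and longest lengths.

**Parameters.** For $k=1$, take the complete bipartite graph with $d=\lfloor n/2\rfloor$ vertices on each side. For $k=2$, take the incidence graph of the projective plane of order $q$, where $q$ is the largest power of two with $2(q^2+q+1)\le n$. This graph has degree $d=q+1$, and any two vertices on the same side have exactly one common neighbor.

In both cases, write the graph as $(U\cup V,E)$, and note that $d=\Theta(n^{1/k})$. Set
$$\ell=\min\left\{\tfrac12\ln(\varepsilon/\delta),\ c_sd\right\},\qquad h=\lfloor\ell/\varepsilon\rfloor,\qquad K=\left\lfloor\frac{\sqrt{d/\ell}}{100}\right\rfloor,\qquad B=\frac{Kh}{2k}.$$
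Here $c_s>0$ is a constant small enough to ensure $K\ge128/(2k+1-s)$. For large $n$ we have $\ell\ge1$, and hence $h\ge\ell/(2\varepsilon)$.

**The hard instance.** Each edge $e$ has a state $j_e\in\{0,\dots,2K\}$, which determines two lengths
$$x_e=B+h\lceil j_e/2\rceil,\qquad y_e=B+h\lfloor j_e/2\rfloor.$$
Both lie in $[B,(2k+1)B]$, and $0\le x_e-y_e\le h$. Define a symmetric matrix $M=M(x,y)$ with zero diagonal as follows.

- For $u\in U$ and $v\in V$, let $M_{uv}=x_{uv}$ if $uv\in E$, and $M_{uv}=3B$ otherwise.
- For $k=1$, distinct vertices on the same side are at distance $2B$.
- For $k=2$ and distinct $u,u'\in U$ with common neighbor $v$, let $M_{uu'}=\min\{4B,\ x_{uv}+x_{u'v}\}$.
- For $k=2$ and distinct $v,v'\in V$ with common neighbor $u$, let $M_{vv'}=\min\{4B,\ y_{uv}+y_{uv'}\}$.

Obtain $D$ by adding $4h$ to every off-diagonal entry of $M$. Any remaining points of $[n]$ are placed at distance $5B+4h$ from all other points.

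**Lemma C.1.** *For every choice of states, $D$ is a metric.*

*Proof.* We first show that $M(x,x)$ is a metric. Distances within one side lie in $[2B,4B]$, so all triangles within a side are valid. By symmetry, it remains to consider $u,u'\in U$ and $v\in V$.

For $k=1$, the two cross distances lie in $[B,3B]$. Their difference is at most $2B=M_{uu'}$, and their sum is at least $2B$.

For $k=2$, suppose first that $v$ is the common neighbor. Then
$$|x_{uv}-x_{u'v}|\le\min\{4B,\ x_{uv}+x_{u'v}\}\le x_{uv}+x_{u'v}.$$
Otherwise, one cross distance is $3B$ and the other lies in $[B,5B]$. Their difference is at most $2B\le M_{uu'}$, and their sum is at least $4B\ge M_{uu'}$.

Passing from $M(x,x)$ to $M(x,y)$ decreases each entry by an amount in $[0,2h]$. A triangle inequality is therefore violated by at most $4h$, and adding $4h$ to all off-diagonal entries restores it. The remaining points cause no violation, since all other distances are at most $5B+4h$. □

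**Lemma C.2** (Correlation bound)**.** *Let $d'\le d$ and $\ell\ge1$. Suppose a randomized map $G:\{\pm1\}^{d'}\to\{0,1\}^{d'}$ satisfies*
$$\Pr[G(\xi)\in S]\le e^\ell\Pr[G(\xi')\in S]+d^{-1/2}$$
*for all $\xi,\xi'$ and $S$. Then $\mathbb E\langle\xi,G(\xi)\rangle\le4\sqrt{d\ell}$ for uniform $\xi$.*

*Proof.* For each $\xi$, apply the hypothesis to the event $\{g:\langle\xi,g\rangle>z\}$ and a fixed reference vector $\xi'$. The output $G(\xi')$ is independent of $\xi$. Averaging over $\xi$ and using Hoeffding's inequality gives
$$\Pr[\langle\xi,G(\xi)\rangle>z]\le e^{\ell-z^2/(2d)}+d^{-1/2}\qquad(z\ge0).$$
The inner product never exceeds $d$. Its expectation is therefore at most
$$2\sqrt{d\ell}+\int_{2\sqrt{d\ell}}^\infty e^{\ell-z^2/(2d)}\,dz+\sqrt d\le2\sqrt{d\ell}+2\sqrt d\le4\sqrt{d\ell}.\qquad\square$$

*Proof of Theorem 2.* Suppose, for a contradiction, that
$$\alpha<(2k+1-s)B-16h.\tag{3}$$
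Choose the states independently and uniformly, run the algorithm on $D$, and define
$$G_e=\mathbf 1\{\hat D_e\ge(2k+1)B+4h\}\qquad(e\in E).$$

*Accuracy forces correlation.* If $j_e=2K$, an accurate output has $G_e=1$. If $j_e=0$, then (3) and $s<5$ give $s(B+4h)+\alpha<(2k+1)B+4h$, so an accurate output has $G_e=0$. Define
$$\xi_e=\begin{cases}+1,&j_e\text{ odd},\\-1,&j_e\text{ even},\ j_e<2K,\\0,&j_e=2K,\end{cases}\qquad\zeta_e=\begin{cases}-1,&j_e\text{ odd},\\+1,&j_e\text{ even},\ j_e>0,\\0,&j_e=0.\end{cases}$$
Then $\xi_e+\zeta_e=\mathbf 1\{j_e=2K\}-\mathbf 1\{j_e=0\}$. The algorithm is accurate with probability at least $2/3$ on every input, so
$$\mathbb E[(\xi_e+\zeta_e)G_e]\ge\frac{2/3-1/3}{2K+1}\ge\frac1{9K}.\tag{4}$$

*Privacy limits correlation.* Fix $u\in U$. Condition on the states of all edges not incident to $u$, and on $\lfloor j_e/2\rfloor$ for every $e\ni u$. This fixes which of the $\xi_e$ with $e\ni u$ are nonzero. Those values are independent uniform signs, and they determine $D$.

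Changing these signs leaves $y$ fixed and changes only lengths $x_e$ with $e\ni u$. It thus changes only row and column $u$ of $D$, by at most $h$ per entry. Since $\mathcal M_n$ is convex, any two resulting inputs are joined by $h$ neighboring steps. Proposition 2.1 applies with multiplicative factor at most $e^\ell$ and additive term at most
$$e^\ell\delta/\varepsilon\le\sqrt{\delta/\varepsilon}\le n^{-1/2}\le d^{-1/2}.$$
Applying Lemma C.2 and averaging over the conditioning gives
$$\mathbb E\sum_{e\ni u}\xi_eG_e\le4\sqrt{d\ell}.\tag{5}$$

For $v\in V$, condition instead on the states of all edges not incident to $v$, and on $\lceil j_e/2\rceil$ for every $e\ni v$. The nonzero $\zeta_e$ with $e\ni v$ are then independent uniform signs. Changing them leaves $x$ fixed and changes only row and column $v$, by at most $h$ per entry. The same argument gives
$$\mathbb E\sum_{e\ni v}\zeta_eG_e\le4\sqrt{d\ell}.\tag{6}$$

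*Combining the bounds.* Sum (4) over all edges, and sum (5) and (6) over all $2|E|/d$ vertices. This yields
$$\frac{|E|}{9K}\le\frac{2|E|}d\cdot4\sqrt{d\ell},$$
so $K\ge\sqrt{d/\ell}/72$, contrary to the definition of $K$. Hence (3) is false. Using $k\le2$ and $K\ge128/(2k+1-s)$, we obtain
$$\alpha\ge\frac{(2k+1-s)Kh}{4}-16h\ge\frac{(2k+1-s)Kh}8=\Omega_s\left(\frac{\sqrt{d\ell}}\varepsilon\right).$$
Finally, $\delta\le\varepsilon^2$ implies $\ln(\varepsilon/\delta)\ge\frac12\ln(1/\delta)$. Therefore $\sqrt{d\ell}=\Omega_s(\Phi(n^{1/k}))$, which proves the theorem. □
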